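# A Sharp Threshold for the Biconvex Relaxation of Unbalanced Gromov–Wasserstein Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unbalanced Gromov–Wasserstein (UGW) problem matches data sets that lie in different spaces and overlap only in part. Its standard solver replaces the transport plan by two independent copies and minimizes over them in turn. For balanced problems with costs of negative type this relaxation is tight, and Séjourné, Vialard and Peyré left the unbalanced case open. We show that the answer is negative in general, and we locate the marginal penalty $\rho$ at which it becomes positive. If both spaces have diameter at most $D$ and maximal energy at most $M$, where $M\ge D$, then the relaxation is tight for $\rho\ge MD-D^2/2$, at every level of entropic regularization. For $M\ge 3D$, Euclidean counterexamples match this bound to within $D^3/(2M)$. In the unit ball of $\mathbb R^n$ the critical penalty is $\sqrt{2\pi n}-2+O(n^{-1/2})$, while for squared Euclidean costs no finite penalty suffices. Above the threshold, the regularized alternating solver converges on finite spaces to a single stationary plan.

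**Index Terms.** Gromov–Wasserstein, unbalanced optimal transport, biconvex relaxation, alternating minimization.

## 1 Introduction

Let $X,Y$ be compact metric spaces with nonzero finite measures $\mu,\nu$. Let $c_X,c_Y\ge0$ be continuous symmetric costs that vanish on the diagonal, such as distances or squared distances. Given $\rho>0$ and $\varepsilon\ge0$, the UGW problem [2] is

$$\min_{\pi\ge0}\ F(\pi,\pi),\tag{1}$$

where $\pi$ is a measure on $X\times Y$ with marginals $\pi_X,\pi_Y$, and

$$\begin{aligned}F(\pi,\gamma)={}&\iint\big(c_X(x,x')-c_Y(y,y')\big)^2\,d\pi(x,y)\,d\gamma(x',y')+\rho\,\mathrm{KL}(\pi_X\otimes\gamma_X\,|\,\mu\otimes\mu)\\&+\rho\,\mathrm{KL}(\pi_Y\otimes\gamma_Y\,|\,\nu\otimes\nu)+\varepsilon\,\mathrm{KL}\big(\pi\otimes\gamma\,|\,(\mu\otimes\nu)^{\otimes2}\big).\end{aligned}$$

The balanced problem [1] corresponds to $\rho=\infty$. A finite $\rho$ lets the plan discard outliers, which has made (1) and its variants useful for aligning cortical surfaces [3] and single-cell measurements [4].

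The solver of [2] works with the relaxation

$$\min_{\pi,\gamma\ge0}\ F(\pi,\gamma),\tag{2}$$

which is a convex transport problem in each plan separately. We call (2) *tight* if its value equals that of (1). A cost has *negative type* if its quadratic form is nonpositive on signed measures of mass zero. Euclidean distances and their squares are examples.

For such costs the balanced relaxation is tight. The proof uses the fact that $\pi$ and $\gamma$ have the same marginals, so it does not apply when $\rho$ is finite. The question was left open in [2], and equal plans have been observed numerically in [2], [5].

### 1.1 Main Contributions

The answer is governed by the *maximal energy*

$$M(X)=\sup\Big\{\iint c_X\,d\omega\,d\omega:\ \omega\text{ a signed measure on }X\text{ of total mass }1\Big\}.$$

- **Tightness at a finite penalty.** If both costs are at most $D$ and both maximal energies are at most $M$, then (2) is tight whenever
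$$\rho\ \ge\ \bar\rho:=\begin{cases}MD-D^2/2,&M\ge D,\\ M^2/2,&M<D.\end{cases}\tag{3}$$
The bound does not depend on $\mu$, $\nu$, $\varepsilon$ or the number of points. For $\varepsilon>0$, the two plans also coincide at every blockwise minimizer, after their masses are equalized (Theorem 1).

- **Matching counterexamples.** For $M\ge3D$, tightness fails on finite Euclidean sets at every $\rho\le\bar\rho-D^3/(2M)$. This determines the critical penalty of the unit ball up to a vanishing additive error. For squared Euclidean costs, tightness can fail at every finite $\rho$, already in dimension four (Theorem 2).

- **Convergence.** Under (3) with $\varepsilon>0$, the alternating solver is a descent method for the normalized form of (1). On finite spaces its whole sequence of iterates converges to a stationary plan (Theorem 3).

### 1.2 Related Work

Tightness of bilinear relaxations of concave programs goes back to Konno [6]. Maron and Lipman [7] related concavity of matching problems to negative type, and Redko et al. [8] applied Konno's result to Gromov–Wasserstein. The closest earlier theorem is that of [2, Section 4.1], which allows a regularizer but requires the distortion form to be nonpositive on all differences of feasible plans. Recent accounts [9], [10] use the same hypothesis. It fails in general once the marginals are free.

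The proof of Theorem 1(b) combines the optimality conditions of the two blocks to obtain consensus at a finite penalty. This technique is used by Li, Zhu, Li and Liu [11, Theorem 1] for symmetric nonnegative matrix factorization, where the penalty acts on the difference of the two factors. In (2), the parameter $\rho$ controls only the marginals, and the other directions must be controlled by the geometry of the spaces.

The maximal energy, and its connection with embeddings into spheres, are due to Alexander and Stolarsky [12]. We use its value for Euclidean balls from [13].

## 2 Relaxing UGW to a Biconvex Problem

### 2.1 Notations

For a kernel $k$ and signed measures $\sigma,\tau$, write $k(\sigma,\tau)=\iint k\,d\sigma\,d\tau$. Products and powers of kernels are pointwise, and $K=(c_X-c_Y)^2$. The total mass of $\sigma$ is $m(\sigma)$, its total variation norm is $\|\sigma\|$, and

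$$[\sigma]^2=\|\sigma_X\|^2+\|\sigma_Y\|^2,\qquad N(\sigma)=\rho[\sigma]^2+\varepsilon\|\sigma\|^2.$$

Let $H(p|\mu)=\int\log(dp/d\mu)\,dp$, with value $+\infty$ unless $p\ll\mu$. Then $\mathrm{KL}(p|\mu)=H(p|\mu)-m(p)+m(\mu)$. For probability measures $p,q$ on $X\times Y$, set

$$h(p)=\rho H(p_X|\mu)+\rho H(p_Y|\nu)+\varepsilon H(p|\mu\otimes\nu),\qquad E(p,q)=K(p,q)+h(p)+h(q).$$

With $\Lambda=2\rho+\varepsilon$, expanding the divergences gives

$$F(ap,bq)=ab\,\big(E(p,q)+\Lambda\log(ab)-\Lambda\big)+F(0,0),\qquad a,b>0.\tag{4}$$

This is minimized at $ab=e^{-E(p,q)/\Lambda}$, with value $F(0,0)-\Lambda e^{-E(p,q)/\Lambda}$. Hence (2) is tight if and only if $\min_{p,q}E(p,q)=\min_pE(p,p)$. Both minima exist by weak compactness and lower semicontinuity.

A *partial optimum* is a pair of nonzero plans with finite $F$, each of which minimizes $F$ given the other. By (4) we may rescale the two plans to have equal masses, and we always do so. A plan $\pi$ is *stationary* if $(\pi,\pi)$ is a partial optimum. Since $F$ is symmetric and biconvex, this is the first-order optimality condition for (1).

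### 2.2 A Finite Penalty Makes the Relaxation Tight

A small example shows that some condition on $\rho$ is needed. Let $X$ consist of a regular pentagon of circumradius $1$ and its center, and let $Y=\{0,1\}$, both with Euclidean distance. Give mass $0.9$ to the center and to $0$, mass $0.02$ to each vertex, and mass $0.1$ to $1$. Take $\varepsilon=0$.

Let $p$ be the point mass at (center, $0$). Let $q$ be the coupling of $\mu,\nu$ that sends the center to $0$ and all vertices to $1$. Then $K(p,q)=0$, so $E(p,q)=2\rho\log(10/9)<0.211\rho$.

As $\rho\to0$, every limit point of minimizers of $E(p,p)$ has zero distortion. It is therefore supported on a matching $\{(x_i,y_i)\}$ with at most two pairs. Optimizing the weights of such a matching gives $2h/\rho=-4\log\sum_i\sqrt{\mu(x_i)\nu(y_i)}$. Thus

$$\liminf_{\rho\to0}\ \min_pE(p,p)/\rho\ \ge\ -4\log\big(0.9+\sqrt{0.002}\big)>0.227,$$

and (2) is not tight for small $\rho$.

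**Theorem 1.** *Suppose that $c_X,c_Y\le D$, that $M(X),M(Y)\le M<\infty$, and that $\rho\ge\bar\rho$.*

*(a) If $m(\pi)=m(\gamma)$, then $F\big(\frac{\pi+\gamma}2,\frac{\pi+\gamma}2\big)\le F(\pi,\gamma)$. In particular, (2) is tight for every $\varepsilon\ge0$.*

*(b) If $\varepsilon>0$, every partial optimum satisfies $\pi=\gamma$.*

*(c) If $\varepsilon=0$ and $\rho>\bar\rho$, the two plans of a partial optimum have the same marginals, both are stationary, and $F(\pi,\pi)=F(\gamma,\gamma)=F(\pi,\gamma)$.*

*Proof.* We first bound the distortion form. If a kernel $k$ takes values in an interval of length $L$ and $m(\sigma)=0$, subtracting the midpoint of the interval gives

$$|k(\sigma,\tau)|\le\tfrac L2\|\sigma\|\,\|\tau\|.\tag{5}$$

Put $k_X=M-c_X$ and $k_Y=M-c_Y$. By the definition of $M(X)$, we have $k_X(\omega,\omega)\ge0$ whenever $m(\omega)\neq0$, and hence for all $\omega$ by continuity. The same holds for $k_Y$. By the Schur product theorem, $k_Xk_Y$ is positive semidefinite on $X\times Y$.

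Testing $M(X)$ on uniform two-point measures shows that $c_X\le2M$. So $k_X^2$, and likewise $k_Y^2$, takes values in $[(M-D)_+^2,M^2]$, an interval of length $2\bar\rho$. Since $K=k_X^2+k_Y^2-2k_Xk_Y$, inequality (5) yields

$$K(\sigma,\sigma)\le\bar\rho\,[\sigma]^2-2(k_Xk_Y)(\sigma,\sigma)\le\bar\rho\,[\sigma]^2\qquad\text{if }m(\sigma)=0.\tag{6}$$

Next let $h(p),h(q)$ be finite, and put $\sigma=q-p$ and $p_s=p+s\sigma$ for $0<s<1$. By Pinsker's inequality,

$$\begin{aligned}&(1-s)H(p|\mu\otimes\nu)+sH(q|\mu\otimes\nu)-H(p_s|\mu\otimes\nu)\\&\qquad=(1-s)\mathrm{KL}(p|p_s)+s\,\mathrm{KL}(q|p_s)\ge\tfrac12s(1-s)\|\sigma\|^2.\end{aligned}$$

The same calculation applies to the marginals, so

$$h(p_s)\le(1-s)h(p)+s\,h(q)-\tfrac12s(1-s)N(\sigma).\tag{7}$$

Letting $s\to0$, we obtain for any $q'$ with finite $h(q')$ that

$$p\in\arg\min E(\cdot,q')\quad\Longrightarrow\quad E(q,q')\ge E(p,q')+\tfrac12N(\sigma).\tag{8}$$

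For (a), we may assume that the plans are nonzero and $F(\pi,\gamma)<\infty$. Let $p,q$ be their normalizations. By (7) and (6),

$$E(p_{1/2},p_{1/2})-E(p,q)\le\tfrac14\big(K(\sigma,\sigma)-N(\sigma)\big)\le0.$$

The claim follows from (4).

At a partial optimum, apply (8) to each block and add the results:

$$K(\sigma,\sigma)=E(p,p)+E(q,q)-2E(p,q)\ge N(\sigma).$$

Together with (6), this gives

$$(\rho-\bar\rho)[\sigma]^2+\varepsilon\|\sigma\|^2+2(k_Xk_Y)(\sigma,\sigma)\le0.$$

All three terms are nonnegative, which proves (b). In case (c), the marginals of $\sigma$ vanish and $(k_Xk_Y)(\sigma,\sigma)=0$. By Cauchy–Schwarz, $(k_Xk_Y)(\sigma,\cdot)=0$. Hence $K(\sigma,\cdot)=0$ and $h(p)=h(q)$, so $F(\pi,\cdot)=F(\gamma,\cdot)$. This implies (c). ∎

The maximal energy is often easy to bound. A cut metric has energy $2a(1-a)\le\frac12$, where $a$ is the mass on one side of the cut. Integrating over cuts gives $M\le L/2$ for a tree of total length $L$. It also gives $M\le D/2$ for a geodesic sphere of diameter $D$, so $\rho\ge D^2/8$ suffices on spheres.

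For a uniform unit vector $\theta\in\mathbb R^n$ we have $|x|=M_n\,\mathbb E|\langle\theta,x\rangle|$, where

$$M_n=\frac{\sqrt\pi\,\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}=\sqrt{\pi n/2}+O(n^{-1/2}).$$

Projecting onto lines shows that a Euclidean set of diameter $D$ in $\mathbb R^n$ has maximal energy at most $M_nD/2$. Since $M_3=2$, the penalty $\rho\ge D^2/2$ suffices in $\mathbb R^3$. Hinrichs, Nickolas and Wolf [13] proved that equality holds for balls: a Euclidean ball of radius $R$ in $\mathbb R^n$ has maximal energy $M_nR$.

**Remark 1.** Theorem 1(a) is unchanged if a linear term $\frac12\int C\,d(\pi+\gamma)$ is added to $F$. It therefore covers the equal-mass relaxation of the fused problem of [3].

**Remark 2.** Suppose the costs are at most $D$ and of negative type, possibly with infinite maximal energy. Then (a) and (b) still hold if $\rho\varepsilon\ge4D^4$.

To see this, let $m(\sigma)=0$, fix $(x_0,y_0)$, and put $\tau=\sigma_X\otimes\delta_{y_0}+\delta_{x_0}\otimes\sigma_Y$. Then $\sigma-\tau$ has zero marginals. On such measures $K$ acts as $-2g_Xg_Y$, where $g_X(x,x')=c_X(x,x_0)+c_X(x',x_0)-c_X(x,x')$ and the analogous $g_Y$ are positive semidefinite. Using (5) and $\|\tau\|\le2\|\sigma\|$, we get

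$$K(\sigma,\sigma)\le2K(\sigma,\tau)-K(\tau,\tau)\le2D^2\|\sigma\|\|\tau\|\le\tfrac\varepsilon2\|\sigma\|^2+\tfrac{4D^4}{\varepsilon}[\sigma]^2.$$

This inequality replaces (6) in the proof.

### 2.3 The Threshold Is Sharp

A *counterexample at $\rho$* is a pair of finite spaces with probability measures on which (2) fails to be tight for every sufficiently small $\varepsilon\ge0$.

**Theorem 2.**

*(a) Let $M\ge3D>0$ and $0<\rho\le MD-\frac{D^2}2-\frac{D^3}{2M}$. There is a counterexample at $\rho$ with Euclidean distances as costs, diameters at most $D$, and maximal energies at most $M$.*

*(b) Let $\rho_n$ be the supremum of the penalties at which (2) fails to be tight for some $\varepsilon\ge0$ and some weighted compact subsets of the unit ball of $\mathbb R^n$, with Euclidean distance. Then $\rho_n=\sqrt{2\pi n}-2+O(n^{-1/2})$.*

*(c) For all $\rho,D>0$ there is a counterexample at $\rho$ with $X\subset\mathbb R^3$, $Y\subset\mathbb R^4$ and squared Euclidean costs bounded by $D$.*

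Finding a measure that nearly attains (6) would not prove this theorem, because we must beat the global minimum of the nonconvex problem (1). The proof is given in Section 4.

## 3 The Alternating Algorithm for UGW

### 3.1 Alternating Minimization with Rescaling

We analyze the solver of [2] with exactly solved subproblems.

> **Algorithm 1.** Start from a nonzero plan $\pi_0$ with $F(\pi_0,\pi_0)<\infty$. For $k=0,1,\dots$:
> 1. Compute $\gamma=\arg\min F(\pi_k,\cdot)$.
> 2. Set $\pi_{k+1}=\sqrt{m(\pi_k)/m(\gamma)}\;\gamma$.

Let $p_k=\pi_k/m(\pi_k)$. For $\varepsilon>0$, equation (4) shows that $p_{k+1}$ is the unique minimizer of $E(p_k,\cdot)$ and that

$$m(\pi_{k+1})^2=e^{-E(p_k,p_{k+1})/\Lambda}.\tag{9}$$

If (2) is not tight and $p_0$ belongs to an optimal pair, the normalized iterates alternate between two distinct plans forever. Condition (3) rules this out.

### 3.2 Convergence Results

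**Theorem 3.** *Under the assumptions of Theorem 1 with $\varepsilon>0$,*

$$E(p_{k+1},p_{k+1})\le E(p_k,p_k)-\varepsilon\|p_{k+1}-p_k\|^2.\tag{10}$$

*Consequently $\min_{j<k}\|p_{j+1}-p_j\|^2\le\big(E(p_0,p_0)-\min E\big)/(\varepsilon k)$. If $X$ and $Y$ are finite, then $\pi_k$ converges to a stationary plan of (1).*

*Proof.* Let $\sigma=p_{k+1}-p_k$. By (8) and (6),

$$\begin{aligned}E(p_{k+1},p_{k+1})-E(p_k,p_k)&=2\big(E(p_k,p_{k+1})-E(p_k,p_k)\big)+K(\sigma,\sigma)\\&\le-N(\sigma)+K(\sigma,\sigma)\le-\varepsilon\|\sigma\|^2.\end{aligned}$$

Summing over the iterations gives the rate.

For finite spaces, extend $h$ by $+\infty$ outside the simplex and put $\Phi(p)=E(p,p)$. We use [14, Theorem 2.9] in the following form. Let $\Phi$ be a proper lower semicontinuous Kurdyka–Łojasiewicz function that is continuous on its domain. A bounded sequence converges to a critical point of $\Phi$ if, for some $a,b>0$ and all $k$,

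$$\Phi(p_{k+1})\le\Phi(p_k)-a\|p_{k+1}-p_k\|^2,\qquad\operatorname{dist}\big(0,\partial\Phi(p_{k+1})\big)\le b\|p_{k+1}-p_k\|.$$

Our $\Phi$ is continuous on its compact domain and definable in the o-minimal structure $\mathbb R_{\exp}$, so it has the Kurdyka–Łojasiewicz property [15]. The first inequality is (10). The second holds because $0\in Kp_k+\partial h(p_{k+1})$, which gives $2K\sigma\in\partial\Phi(p_{k+1})$.

Hence $p_k\to p^\star$ with $0\in Kp^\star+\partial h(p^\star)$. That is, $p^\star$ minimizes $E(p^\star,\cdot)$. By (9) and (4), $\pi_k$ converges to a stationary plan. ∎

## 4 Proof of Theorem 2

The construction puts almost all the mass on three matched pairs of *heavy* points. These pairs induce a linear cost that confines the remaining *light* points to prescribed chains. Sending mass along the chains cannot appreciably lower (1). It does lower (2) when the two plans send it in opposite directions.

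### 4.1 Notations Used in the Proof

Take $\varepsilon=0$. Fix $r\in\{1,2\}$ and use the cost $c(x,x')=|x-x'|^r$ in every Euclidean space. Fix a compact convex set $\Omega\subset\mathbb R^n$, a point $o\in\Omega$, and a number $t>0$ such that

$$\rho>t^2/2,\qquad\rho^2<t\,M(\Omega)\,(\rho-t^2/2).\tag{11}$$

We allow $M(\Omega)=\infty$.

By uniform continuity of $c$, there is a finitely supported $\omega$ of mass one for which (11) holds with $c(\omega,\omega)$ in place of $M(\Omega)$. Put $e_0=\omega-\delta_o$, $L_0=c(\delta_o,e_0)$ and $V_0=-c(e_0,e_0)\ge0$. Then $c(\omega,\omega)=2L_0-V_0$, so $L_0>0$ and $L_0^2\ge V_0\,c(\omega,\omega)$.

Define $e=\frac{\rho}{tL_0}e_0$ and $V=-c(e,e)$. The measure $e$ has mass zero, and $tV\le\rho^2/(t\,c(\omega,\omega))$. Therefore

$$t\,c(\delta_o,e)=\rho,\qquad g:=\rho-t^2/2-tV>0.\tag{12}$$

We will choose a large integer $J$ and then small numbers $\alpha,\zeta,\eta>0$, in that order.

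### 4.2 Definitions and Basic Ingredients

A *dipole* is a measure $\delta_z-\delta_{z'}$ with $z,z'\in\Omega$. A single chain can carry only an integer combination of dipoles, so we first round $e$ at random.

**Lemma 1.** *For each $J$ there is a random finite sum of dipoles $e_\xi$, indexed by a finite probability space, with $\mathbb Ee_\xi=e$ and the following property. For any function $f(\xi)$ with $|f|\le1$, put $\bar f=\mathbb Ef$ and $n_f=\mathbb E[fe_\xi]-\bar fe$. Then*

$$\sup_{y\in\Omega}|c(n_f,\delta_y)|+|c(n_f,n_f)|\le CJ^{-1/2},$$

*where $C$ does not depend on $J$ or $f$.*

*Proof.* Write $e$ as a combination of $I$ dipoles with coefficients in $(0,1)$, allowing repetitions. Cut the segment of each dipole into $J$ equal pieces. This gives $e=\sum_{j=1}^{IJ}s_jv_j$, where the $v_j$ are dipoles of length $O(1/J)$.

Let $\xi_j$ be independent Bernoulli variables with means $s_j$, and put $e_\xi=\sum_j\xi_jv_j$. Then $n_f=\sum_j\kappa_jv_j$ with $\kappa_j=\mathbb E[f\,(\xi_j-s_j)]$. Bessel's inequality gives $\sum_j\kappa_j^2\le1$, so $\sum_j|\kappa_j|\le\sqrt{IJ}$. Since $c$ is Lipschitz on $\Omega$, the first term is $O(J^{-1/2})$.

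Now consider the pieces of one segment, with common length $l$. We have $-c(v_j,v_k)=2l\,\mathbf 1_{j=k}$ if $r=1$, and $-c(v_j,v_k)=2l^2$ if $r=2$. In both cases this segment's part of $n_f$ has seminorm $O(J^{-1/2})$ for the positive semidefinite form $-c$. The triangle inequality over the $I$ segments bounds the second term. ∎

**Heavy points.** Define $\ell$ by $(2\ell)^r=t$. In $\mathbb R^3$ and $\mathbb R^{n+3}$, respectively, set

$$a_1=(\ell,0,0),\qquad a_2=(-\ell,0,0),\qquad a_3=(0,\alpha^2,0),$$
$$b_1=(o,2\alpha,\alpha,\alpha),\qquad b_2=(o,\alpha,2\alpha,\alpha),\qquad b_3=(o,\alpha,\alpha,2\alpha).$$

Distinct points $b_k$ have mutual cost $\theta=(\sqrt2\alpha)^r$. Put $w_1=w_2=w=(1-\alpha)/2$ and $w_3=\alpha$, and define

$$\bar p=\sum_{k=1}^3w_k\,\delta_{(a_k,b_k)}.$$

We take $\alpha<1/3$ so small that $\theta$ and all the costs $c(a_k,a_l)$ are at most $t$.

**Chains.** For each outcome $\xi$, write $e_\xi=\sum_{j=1}^k(\delta_{z_{2j-1}}-\delta_{z_{2j}})$ and put $z_{2k+1}=o$. Introduce light points $x_1,\dots,x_{2k+2}$ and $y_1,\dots,y_{2k+1}$, whose positions will be fixed in Lemma 2.

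The *type* of $x_i$ is $1$ for odd $i$ and $2$ for even $i$. Its *nominal position* is $a_1$ or $a_2$, according to its type. The nominal position of $y_j$ is $(z_j,0,0,0)$. We call $x_1$ and $x_{2k+2}$ the *ends* of the chain. Define

$$\chi_\xi=\delta_{(x_{2k+2},b_2)}-\delta_{(x_1,b_1)}+\sum_{j=1}^{2k+1}(\delta_{x_j}-\delta_{x_{j+1}})\otimes\delta_{y_j}.$$

Its $X$-marginal is zero and its $Y$-marginal is $\delta_{b_2}-\delta_{b_1}$.

Different chains use different light points. Shift their indices by even offsets so that the index ranges are disjoint. Let $X$ and $Y$ consist of all the heavy and light points. Let $T\subset X\times Y$ be the union of the supports of $\bar p$ and of all the $\chi_\xi$.

**Perturbations.** Put

$$\lambda=\mathbb E|\chi_\xi|-m\big(\mathbb E|\chi_\xi|\big)\,\bar p,\qquad p_\eta=\bar p+\eta\lambda.$$

For small $\eta>0$, $p_\eta$ is a probability measure with support $T$. Let $\mathcal T$ be the set of measures

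$$\tau=\big(u-\tfrac{u_3}2\big)\delta_{(a_1,b_1)}-\big(u+\tfrac{u_3}2\big)\delta_{(a_2,b_2)}+u_3\,\delta_{(a_3,b_3)}+\mathbb E[f\chi_\xi],\tag{13}$$

with $u,u_3\in\mathbb R$ and $|f|\le1$. Let $\tau^\star$ be the element with $u=1$, $u_3=0$ and $f\equiv1$. Finally, define

$$W(\tau)=\rho\sum_{k=1}^3\frac{\tau_X(a_k)^2+\tau_Y(b_k)^2}{w_k},\qquad Q(\tau)=K(\tau,\tau)+2K(\lambda,\tau)+W(\tau).$$

### 4.3 Supporting Results

The first result makes $T$ the exact zero set of the reduced cost induced by $\bar p$.

**Lemma 2.** *For every small $\alpha$, the light points can be placed at distinct locations within distance $O(\alpha)$ of their nominal positions so that*

$$K(\bar p,\delta_{(x,y)})=S(x,y)+\varphi(x)+\psi(y)\quad\text{on }X\times Y,$$

*where $S=0$ on $T$ and $S>0$ outside $T$. Moreover, $S(a_k,b_l)=2\theta w_l\,c(a_k,a_l)$, $\psi(b_1)=\psi(b_2)$, and exchanging $b_1$ with $b_2$ is an isometry of $Y$.*

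*Proof.* Write $c_k(x)=c(x,a_k)$ and $A(x)=\sum_kw_kc_k(x)$. For $k=1,2$, let $x^{(k)}=a_k+(0,0,\alpha^2)$. These two points lie off the plane of the triangle $a_1a_2a_3$. Hence $(c_1,c_2,c_3)$ is a local coordinate system near each of them.

Their coordinates have the form $(d_1,d_2,d_3)$ and $(d_2,d_1,d_3)$, with $d_1=\alpha^{2r}$. Let $A^\star$ be their common value of $A$. For small $\alpha$,

$$d_1<d_2,\qquad wd_1<\alpha d_3,\qquad A^\star>A(a_1)=A(a_2)>A(a_3).\tag{14}$$

The last inequality holds because $A(a_1)\ge wt+\alpha\ell^r$, whereas $A(a_3)\le wt+O(\alpha^4)$.

For a small $\zeta>0$, define

$$P(x_i)=\theta wd_1-\tfrac12\alpha\zeta^2i(i-1),\qquad P'(y_j)=-\theta wd_1-\tfrac12\alpha\zeta^2j(j+1).$$

Let $P$ and $P'$ vanish at heavy points. Place a point $x_i$ of type $k$ near $x^{(k)}$ by prescribing

$$c_k(x_i)=\frac{P(x_i)}{\theta w}+\zeta\,\mathbf 1\{x_i\text{ is not an end}\},\qquad c_3(x_i)=d_3+i\zeta,\qquad A(x_i)=A^\star.$$

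These equations determine all three coordinates, and $x_i\to x^{(k)}$ as $\zeta\to0$.

Place $y_j$ at $(z_j,0,0,-s)$ with $s\ge0$. Then

$$B(y_j):=c(y_j,b_1)=c(y_j,b_2)\ge(\sqrt6\alpha)^r>\theta.$$

The difference $c(y_j,b_3)-B(y_j)$ is continuous in $s$, zero at $s=0$, and positive for $s>0$. Choose the smallest $s$ at which it equals $j\zeta$. This $s$ tends to zero with $\zeta$. For small $\zeta$ all the points are distinct, and exchanging $b_1$ with $b_2$ is an isometry.

Expand the squares in $K(\bar p,\delta_{(x,y)})=\sum_kw_k\big(c_k(x)-c(y,b_k)\big)^2$. Up to a function of $x$ plus a function of $y$, the result is $2C(x,y)$, where

$$C(x,b_l)=\theta w_lc_l(x),\qquad C(x,y_j)=\big(A^\star-A(x)\big)\big(B(y_j)-\theta\big)-\alpha\big(c_3(x)-d_3\big)j\zeta.$$

The function of $y$ takes the value $\theta^2(1-w_l)$ at $b_l$.

Set $S(x,y)=2\big(C(x,y)-P(x)-P'(y)\big)$. The claims about $S(a_k,b_l)$ and $\psi$ follow. The remaining entries are:

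- $S(x_i,y_j)=\alpha\zeta^2(i-j)(i-j-1)$. This is zero for $i\in\{j,j+1\}$ and positive otherwise.
- If $x_i$ has type $k$, then $S(x_i,b_k)=2\theta w\zeta\,\mathbf 1\{x_i\text{ is not an end}\}$.
- If $x_i$ has type $k$, then $S(x_i,b_{3-k})\to2\theta w(d_2-d_1)$ and $S(x_i,b_3)\to2\theta(\alpha d_3-wd_1)$ as $\zeta\to0$.
- By (14) and $B>\theta$, the limit of $S(a_k,y_j)$ as $\zeta\to0$ is at least $2\theta wd_1$.

All these limits are positive. A sufficiently small $\zeta$ therefore gives the required signs. ∎

We next compare the two quadratic expressions that will govern (1) and (2).

**Lemma 3.** *For $J$ large enough and then $\alpha$ small enough,*

$$\inf_{\tau\in\mathcal T}Q(\tau)\ge-g,\qquad W(\tau^\star)-K(\tau^\star,\tau^\star)\le-3g.$$

*Proof.* Fix $J$ and let $\alpha\to0$. In the variables of (13), the function $Q-2\rho u_3^2/\alpha$ is a quadratic polynomial whose coefficients converge. We compute its limit at $u_3=0$, identifying $\Omega$ with $\Omega\times\{0\}$.

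Let $\Delta=\delta_{a_1}-\delta_{a_2}$. The light points tend to their nominal positions and $b_k\to o$. Hence $\chi_\xi\to\Delta\otimes e_\xi$ weakly, and

$$\tau\to\Delta\otimes\beta,\qquad\beta=u\delta_o+\bar fe+n_f.$$

This limit is odd under the exchange of $a_1$ and $a_2$. The limit of $\lambda$ is even, because each $y_j$ is joined to one point of each type and the two ends of each chain have opposite types. Since $K$ is invariant under this exchange, $K(\lambda,\tau)\to0$.

We have $c(\Delta,\Delta)=-2t$, $c^2(\Delta,\Delta)=-2t^2$, $m(\Delta)=0$ and $m(\beta)=u$. Thus

$$K(\tau,\tau)\to-2t^2u^2+4t\,c(\beta,\beta),\qquad W(\tau)\to4\rho\big(u^2+(u-\bar f)^2\big).$$

By (12) and Lemma 1,

$$4t\,c(\beta,\beta)=8\rho u\bar f-4tV\bar f^2+\mathcal E,\qquad|\mathcal E|\le C'(1+|u|)J^{-1/2},$$

where $C'$ does not depend on $J$. If $f\equiv1$, then $n_f=0$ and $\mathcal E=0$. Therefore

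$$W(\tau^\star)-K(\tau^\star,\tau^\star)\to4\rho+2t^2-8\rho+4tV=-4g.$$

In $Q$ the terms $8\rho u\bar f$ cancel, and the limit at $u_3=0$ is

$$(8\rho-2t^2)u^2+4(\rho-tV)\bar f^2+\mathcal E.\tag{15}$$

Both coefficients are positive. We can thus fix $J$ so that (15) is at least $-g/2$ for all $u$ and all $|f|\le1$.

Suppose that along some sequence $\alpha\to0$ there are $\tau\in\mathcal T$ with $Q(\tau)<-g$. Convergence of the coefficients and $|f|\le1$ give

$$Q(\tau)\ge\rho u^2+(2\rho/\alpha-C'')u_3^2-C''$$

for small $\alpha$, with $C''$ independent of $\alpha$. So $u$ stays bounded and $u_3\to0$. Along a convergent subsequence, (15) yields $\liminf Q\ge-g/2$, a contradiction. ∎

Fix such $J$ and $\alpha$, and with them the spaces $X,Y$. Define positive probability measures

$$\mu\propto e^{\varphi/\rho}(p_\eta)_X,\qquad\nu\propto e^{\psi/\rho}(p_\eta)_Y,$$

and put $R_\eta(p)=\mathrm{KL}\big(p_X|(p_\eta)_X\big)+\mathrm{KL}\big(p_Y|(p_\eta)_Y\big)$. By Lemma 2, $E(p,q)$ differs by a constant from

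$$G_\eta(p,q)=K(p-\bar p,\,q-\bar p)+\int S\,d(p+q)+\rho R_\eta(p)+\rho R_\eta(q).\tag{16}$$

This expression also makes sense at $\eta=0$.

**Lemma 4.** *If $G_0(p,p)\le0$, then $p$ is either $\bar p$ or its image under the exchange of $b_1$ and $b_2$.*

*Proof.* Since $R_0(p)$ is finite, $p$ charges only pairs of heavy points. Put $\sigma=p-\bar p$, and write $p^l=p(\cdot,b_l)$ and $\sigma^l=p^l-w_l\delta_{a_l}$. From $c(b_l,b_{l'})=\theta(1-\mathbf 1_{l=l'})$ we get

$$K(\sigma,\sigma)=c^2(\sigma_X,\sigma_X)+c^2(\sigma_Y,\sigma_Y)-2\theta\,c(\sigma_X,\sigma_X)+2\theta\sum_lc(\sigma^l,\sigma^l).$$

By (5), the first two terms sum to at least $-\frac{t^2}2[\sigma]^2$. The third is nonnegative because $c$ has negative type. By Lemma 2, the fourth equals $2\theta\sum_lc(p^l,p^l)-2\int S\,dp$. Pinsker's inequality now gives

$$G_0(p,p)\ge(\rho-t^2/2)[\sigma]^2+2\theta\sum_lc(p^l,p^l).$$

So $p$ has the marginals of $\bar p$, and each $p^l$ is a single atom. Thus $p$ is given by a permutation that preserves the weights $(w,w,\alpha)$. ∎

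The last result controls the global minimum of the unrelaxed problem.

**Lemma 5.** $\displaystyle\liminf_{\eta\to0}\ \eta^{-2}\min_pG_\eta(p,p)\ \ge\ K(\lambda,\lambda)+\inf_{\tau\in\mathcal T}Q(\tau).$

*Proof.* Take a sequence $\eta\to0$ that realizes the lower limit, and let $q_\eta$ be minimizers. We pass to subsequences freely. First,

$$G_\eta(q_\eta,q_\eta)\le G_\eta(p_\eta,p_\eta)=\eta^2K(\lambda,\lambda).\tag{17}$$

By joint lower semicontinuity of KL, Lemma 4 applies to every limit point of $q_\eta$. Exchanging $b_1$ with $b_2$ preserves the costs and $\nu$, and hence preserves $E$. We may therefore assume that $q_\eta\to\bar p$.

Put $s=\max\{\eta,\|q_\eta-p_\eta\|\}$, so that $s\to0$. Assume that $(q_\eta-p_\eta)/s\to\tau$ and $\eta/s\to\iota\in[0,1]$. The first term of (16) is $O(s^2)$ and the others are nonnegative. By (17), both $\int S\,dq_\eta$ and $R_\eta(q_\eta)$ are $O(s^2)$. The first of these bounds shows that $\tau$ is supported on $T$.

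For probability vectors, Taylor's theorem gives

$$\mathrm{KL}(v|v')\ge\sum_i\frac{(v_i-v'_i)^2}{2\max\{v_i,v'_i\}}.$$

At light points the denominators tend to zero, so the marginals of $\tau$ vanish there. At heavy points they tend to $2w_k$. Hence

$$\liminf s^{-2}G_\eta(q_\eta,q_\eta)\ge K(\iota\lambda+\tau,\,\iota\lambda+\tau)+W(\tau).\tag{18}$$

Each light point belongs to exactly two cells of $T$. The restriction of $\tau$ to a chain is therefore a multiple of $\chi_\xi$. Since $m(\tau)=0$, the measure $\tau$ has the form (13) for some function $f$. Every $\chi_\xi$ has entries of both signs, so $q_\eta\ge0$ forces $|f|\le\iota$.

Suppose $\iota=0$. Then $\|\tau\|=1$ and $\tau$ is supported on the three cells $(a_k,b_k)$. Inequality (5) gives $K(\tau,\tau)\ge-t^2/2$, and Cauchy–Schwarz gives $W(\tau)\ge2\rho$. The right side of (18) is then positive, contradicting (17).

Thus $\iota>0$ and $\tau/\iota\in\mathcal T$. Dividing (18) by $\iota^2$ proves the lemma. ∎

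### 4.4 Formal Proof of Theorem 2

For small $\eta$, the measures $p_\eta\pm\eta\tau^\star$ are probability measures supported in $T$. Their marginals agree with those of $p_\eta$ at all light points. A second-order expansion at the heavy points gives

$$\eta^{-2}G_\eta(p_\eta+\eta\tau^\star,\ p_\eta-\eta\tau^\star)\ \to\ K(\lambda,\lambda)-K(\tau^\star,\tau^\star)+W(\tau^\star).$$

By Lemmas 3 and 5, for all small $\eta$,

$$\min_pE(p,p)-\min_{p,q}E(p,q)\ge g\eta^2>0.$$

Fix such an $\eta$. Since $H(\cdot\,|\mu\otimes\nu)$ is bounded on the simplex, the gap persists for all small $\varepsilon>0$.

We have shown that **(11) yields a counterexample at $\rho$ with $X$ arbitrarily close to the segment $[a_1,a_2]\subset\mathbb R^3$ and $Y$ inside any given neighborhood of $\Omega\times\{0\}\subset\mathbb R^{n+3}$.** Here closeness of $X$ means that it lies in an arbitrarily small neighborhood of the segment. It remains to choose $t$ and $\Omega$.

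*Part (a).* Multiplying the costs by $s\le1$ and $(\rho,\varepsilon)$ by $s^2$ multiplies $F$ by $s^2$. So it suffices to treat

$$\rho=MD\Big(1-\frac x2-\frac{x^2}2\Big),\qquad x=\frac DM\le\frac13.$$

For this value, $\rho>D^2/2$ and

$$DM(\rho-D^2/2)-\rho^2=\tfrac14M^2D^2x^2(1-2x-x^2)>0.\tag{19}$$

Choose $t<D$ and $M'<M$ close enough to $D$ and $M$ that $\rho^2<tM'(\rho-t^2/2)$. Take $r=1$, and let $\Omega\subset\mathbb R^n$ be a ball of radius $R=M'/M_n$. By [13], $M(\Omega)=M'$, so (11) holds.

For large $n$ we have $2R<D$ and $RM_{n+3}<M$. A small neighborhood of $\Omega\times\{0\}$ then has diameter at most $D$ and maximal energy at most $M$. Also $X\subset\mathbb R^3$ can be taken to have diameter at most $D$, so $M(X)\le D\le M$.

*Part (b).* Theorem 1 with $D=2$ gives $\rho_n\le2M_n-2$ for $n\ge3$. For large $n$, use (19) with $D=2$ and $M=M_{n-3}$. Choose $t$ slightly below $2$, and let $\Omega\subset\mathbb R^{n-3}$ be a centered ball of radius slightly below $1$. Both spaces then fit in the unit ball of $\mathbb R^n$, so

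$$\rho_n\ge2M_{n-3}-2-4/M_{n-3}.$$

Both bounds equal $\sqrt{2\pi n}-2+O(n^{-1/2})$.

*Part (c).* Take $r=2$ and $\Omega=[-b,b]$ with $0<4b^2<D$. The measure $\delta_0+k(\delta_b+\delta_{-b}-2\delta_0)$ has mass one and energy $4kb^2$, so $M(\Omega)=\infty$. Any $t>0$ with $t<\min\{D,\sqrt{2\rho}\}$ satisfies (11). ∎

## 5 Conclusion

Negative type alone does not make the biconvex relaxation of UGW tight. The worst-case penalty needed is $MD-D^2/2-O(D^3/M)$. It grows like the square root of the dimension for Euclidean distances, and it is infinite for squared Euclidean distances. Above the bound (3), the regularized alternating solver converges on finite spaces to a single stationary plan.

Our counterexamples near the threshold use highly nonuniform weights and an instance-dependent upper bound on $\varepsilon$. We have not determined the exact threshold when $M$ is comparable to $D$, or whether the condition $\rho\varepsilon\ge4D^4$ of Remark 2 has the right order for a prescribed $\varepsilon$.
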